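# Margin or Initialization: Gradient Descent from a Large Random Start Can Lose to Guess-and-Check

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work separates gradient descent (GD) from Guess-and-Check (G&C) in a two-Gaussian model with signal strength $\gamma$, dimension $d$ and $m$ examples. G&C has error $\Theta(1/(\gamma^2m))$, while GD reaches $e^{-\Theta(\gamma^2d)}$ if it starts near the origin or runs for a time exponential in its initial norm. We give lower bounds showing how far this separation extends when GD starts from the prior of G&C, the uniform distribution on a sphere, here of radius $\sigma\sqrt d$.

Fix $\gamma\le1$, let $m\to\infty$ with $d\gg\log^3m$, and take a step size $\eta\le1$ with $\eta\ll\sigma/\sqrt{\log m}$. The first interpolating iterate of logistic GD then has error of order $1/m$. If $\sigma\gg\sqrt{\log m}$, the error multiplied by $m$ converges to a $\mathrm{Gamma}(1/\gamma^2+1)$ law. For G&C the limit is $\mathrm{Gamma}(1/\gamma^2)$, so the separation is reversed. Gradient flow on the exponential loss, stopped at interpolation, loses to G&C by a factor of order $\log m$ once $\sigma$ exceeds $\sqrt{2\log m}$ by a constant factor. Finally, we determine how the error exponent of GD grows with training time from a large random start, and conclude that the exponential running time is necessary.

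## 1 Introduction

A model that can fit its sample in many ways needs some rule for choosing among them. Guess-and-Check (Chiang et al., 2023) draws parameters from a prior until they fit. Comparing it with gradient descent tests whether optimization contributes anything to generalization beyond the prior.

Anonymous (2026), henceforth the *source paper*, makes this comparison for linear classifiers on a mixture of two Gaussians and proves that GD wins by an exponential factor. Its guarantee for GD from an initial point of norm $R$ requires $T$ steps of size $\eta$ with

$$\eta T\ge e^{900\gamma R}/(9\gamma^2).\tag{1}$$

Its main experiments, however, stop training as soon as the sample is fitted.

This leaves two natural strengthenings open. Could the exponential in (1) be removed? Does the separation already hold at the first interpolating iterate? The first answer is no, and for small steps so is the second. In the same model, and from the same prior, gradient descent can be the worse algorithm.

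**Our Contribution** We start the optimizer at a uniformly random point of norm $R=\sigma\sqrt d$. The relevant parameter is $\lambda\sim\sigma/\sqrt{2\log m}$. For fixed $\gamma\le1$ and $d\gg\log^3m$, we prove the following limits at first interpolation. The logistic rows assume $\eta\le1$ and $\eta\ll\lambda$.

| Method | Initial scale | $m\times$ error as $m\to\infty$ |
|---|---|---|
| G&C | any | $\mathrm{Gamma}(1/\gamma^2)$ |
| Logistic GD, or SGD without replacement | $\limsup\lambda\le1$ | $\mathrm{Gamma}(1)$ |
| Logistic GD, or SGD without replacement | $\lambda\to\infty$ | $\mathrm{Gamma}(1/\gamma^2+1)$ |
| Exponential-loss gradient flow | $\lambda\to\lambda_*>1$ | $\sim\dfrac{2\log m}{\gamma^2}\cdot\dfrac{\sin(\pi/\lambda_*)}{\pi/\lambda_*}$ |

The threshold in the second row is sharp. In the third row, if $\sigma\gg\log^{3/2}m$, polynomially many further epochs leave the law unchanged.

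We also determine the exact form of (1) when $\gamma R$, $\gamma^2m$ and $\gamma^2d/\log m$ diverge. After time $\eta T=e^{\kappa\gamma R}/\gamma^2$, the error is $\exp\big(-(\frac{\kappa^2}{2(1+\kappa^2)}+o(1))\gamma^2d\big)$.

**Related Work** Theisen et al. (2021) found the Gamma law for random interpolators under exact equicorrelation. The first row of the table adapts their result to the Gaussian model and serves as our baseline. Our new results concern the gradient methods. Chen & El Alaoui (2026) analyze typical interpolators in a proportional regime and find numerically that GD does better. Pakman et al. (2026) observe that the advantage of gradient training shrinks with the sample size.

For linear least squares, optimizing from a Gaussian prior draw gives an exact posterior draw (Matthews et al., 2017). Mingard et al. (2021) argue empirically that SGD behaves approximately like a posterior sampler in classification. The first and third rows quantify that approximation, for the test error, in one model.

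The importance of the initial scale is known from experiments comparing SGD with G&C (Peleg & Hein, 2024) and from the theory of deep linear classifiers (Moroshko et al., 2020). The logarithmic growth of the GD iterates is due to Soudry et al. (2018) and Ji & Telgarsky (2019), and our training-time theorem refines their picture using the standard comparator argument. The threshold $\sqrt{2\log m}$ is the freezing point of the random energy model (Derrida, 1981).

## 2 Setup

Let $\mu\in\mathbb R^d$ have norm $\gamma$. An example has a uniform label $y\in\{\pm1\}$ and input $x=y\mu+n/\sqrt d$, where $n\sim\mathcal N(0,I_d)$. The signed examples $z_i=y_ix_i$ are independent with law $\mathcal N(\mu,I_d/d)$. A vector $\theta$ *interpolates* if $\langle\theta,z_i\rangle>0$ for all $i\le m$. Its population error is

$$L(\theta)=\overline\Phi(Q(\theta)),\qquad Q(\theta)=\sqrt d\,\langle\theta,\mu\rangle/\|\theta\|,$$

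where $\overline\Phi$ is the standard normal tail.

The prior $P$ is uniform on the sphere of radius $R=\sigma\sqrt d$. Define $b$ by $\overline\Phi(b)=1/m$, so that $b\sim\sqrt{2\log m}$, and set

$$\lambda=\sigma/b,\qquad a=1/\gamma^2.$$

Limits are taken as $m\to\infty$, and $d,\sigma,\eta$ may depend on $m$. Except in the training-time theorem, we assume

$$\gamma\in(0,1]\text{ is fixed},\qquad d/\log^3m\to\infty.\tag{A}$$

In particular every $d>m$ is allowed. We write $\Rightarrow$ for convergence in law and "w.h.p." for probability tending to one. The law $\mathrm{Gamma}(c)$ has density proportional to $s^{c-1}e^{-s}$ and mean $c$.

### 2.1 Guess-and-Check

The output $\widehat\theta_{\rm GC}$ has law $P$ conditioned on interpolation. Its error does not depend on $\sigma$.

### 2.2 Gradient Methods

Draw $\theta_0\sim P$ independently of the sample, and let $\psi(s)=1/(1+e^s)$. An *epoch* partitions the sample into batches in any way and, for each batch $B$ in turn, performs

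$$\theta\leftarrow\theta+\frac\eta m\sum_{i\in B}\psi(\langle\theta,z_i\rangle)z_i.\tag{2}$$

Let $\theta_t$ be the iterate after $t$ epochs. With a single batch, this is the source paper's GD on

$$F(\theta)=\frac1m\sum_i\log(1+e^{-\langle\theta,z_i\rangle}).$$

With several batches it is SGD without replacement. We also consider the exponential-loss flow

$$\dot\theta_t=\frac1m\sum_ie^{-\langle\theta_t,z_i\rangle}z_i.\tag{3}$$

In both cases $\tau=\inf\{t:\theta_t\text{ interpolates}\}$.

## 3 Theoretical Analysis

We first compare the algorithms at interpolation and then ask how much further training recovers an exponentially small error. Formal statements and proofs are in the appendices. The baseline is the following.

**Proposition 1.** Under (A), $mL(\widehat\theta_{\rm GC})\Rightarrow\mathrm{Gamma}(a)$.

### 3.1 Logistic Loss

**Theorem 1 (Informal).** Assume (A), $\eta\le1$ and $\eta=o(\lambda)$. The first interpolating iterate of (2) has error of order $1/m$ in probability. The rescaled error $mL(\theta_\tau)$ converges to $\mathrm{Gamma}(1)$ exactly when $\limsup\lambda\le1$. If $\lambda\to\infty$, it converges to $\mathrm{Gamma}(a+1)$, and it keeps this limit for $(m/\eta)e^{o(\lambda)}$ further epochs.

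With small steps, the exponential advantage is therefore absent at the moment of interpolation, whatever the initial scale. Below the threshold, GD retains a factor $1/\gamma^2$ in the mean of the limit law. Far above it, GD loses. Since $\mathrm{Gamma}(a+1)$ is $\mathrm{Gamma}(a)$ plus an independent unit exponential, the limit law of GD has one extra mistake per $m$ test examples on average.

When $\lambda\to\infty$, every $\eta\le1$ is allowed. At small scales some restriction on $\eta$ is needed, since a single step from the origin already gives exponentially small error (Lemma 3 of the source paper).

### 3.2 Exponential Loss

The logistic and exponential losses have the same max-margin limit (Soudry et al., 2018). Their errors at interpolation can nevertheless have different orders.

**Theorem 2 (Informal).** Assume (A) and $\lambda\to\lambda_*\in(1,\infty]$. The flow (3), stopped at interpolation, has error $\Theta(\log m/(\gamma^2m))$ w.h.p., with an explicit leading constant depending on $\lambda_*$.

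By Proposition 1, G&C now wins by an unbounded factor.

### 3.3 Training Time

**Theorem 3 (Informal).** Suppose $\gamma\le1$ and that $\gamma R$, $\gamma^2m$ and $\gamma^2d/\log m$ diverge. Full-batch logistic GD with $\eta\le1$ and $\eta T=e^{\kappa\gamma R}/\gamma^2$, for fixed $\kappa\ge0$, satisfies

$$L(\theta_T)=\exp\left(-\Big(\frac{\kappa^2}{1+\kappa^2}+o_P(1)\Big)\frac{\gamma^2d}2\right).$$

The Bayes error has exponent $\gamma^2d/2$. Reaching any fixed positive fraction of it takes time exponential in $\gamma R$. Hence $900\gamma R$ in (1) cannot be replaced by $o(\gamma R)$, even for a random initial direction.

## 4 Discussion

These results are consistent with the theorems of the source paper, and they show that its conditions on initialization and time are essential. From a large start, the examples that are hardest at initialization are partly fitted through their own noise directions. This ends training before the signal component reaches the level that conditioning on interpolation would produce.

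The limit laws are asymptotic, hold for fixed $\gamma$, and concern linear classifiers. We ran no experiments. For the logistic loss with $\lambda\to\lambda_*\in(1,\infty)$, we prove that the error has order $1/m$ and that the $\mathrm{Gamma}(1)$ limit fails, but we do not identify a limit law.

## References

Anonymous. Volume hypothesis or algorithmic bias: Margin can separate gradient descent from random search. Submission to ICLR 2027, 2026.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

A. Y. Chen and A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.

P. Chiang et al. Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent. *ICLR*, 2023.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 1981.

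Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

A. Matthews, J. Hron, R. Turner, and Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. *NeurIPS Workshop on Advances in Approximate Bayesian Inference*, 2017.

C. Mingard, G. Valle-Pérez, J. Skalse, and A. Louis. Is SGD a Bayesian sampler? Well, almost. *JMLR*, 2021.

E. Moroshko et al. Implicit bias in deep linear classification: Initialization scale vs training accuracy. *NeurIPS*, 2020.

A. Pakman, L. Kreimer, and Y. Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282, 2026.

A. Peleg and M. Hein. Bias of stochastic gradient descent or the architecture: Disentangling the effects of overparameterization of neural networks. *ICML*, 2024.

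A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1953.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

R. Theisen, J. Klusowski, and M. Mahoney. Good classifiers are abundant in the interpolating regime. *AISTATS*, 2021.

## A Reduction to the Extreme Examples

Assume (A). Implicit constants may depend on $\gamma$. Given $\theta_0$, the variables $G_i=-\langle\theta_0,z_i-\mu\rangle/\sigma$ are independent standard normals. Put

$$X_i=b(G_i-b),\qquad N(w)=\#\{i:X_i>w\},$$

and relabel the examples so that $X_1\ge X_2\ge\cdots$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$.

**Lemma 1.**

1. On every half-line $[-M,\infty)$, the points $\{X_i\}$ converge in law to $\{-\log\Gamma_i\}$.
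2. For fixed $\rho>1$, $\sum_ie^{\rho X_i}=O_P(1)$.
3. For $0\le y\le b^2$, $\mathbb EN(-y)\ge e^{y/2}$.

*Proof.* The points are independent and their total intensity is

$$c_m\,e^{-x-x^2/(2b^2)},\qquad c_m=m\phi(b)/b\to1,\tag{4}$$

where $\phi$ is the normal density. Part 1 is the resulting classical Poisson limit (Leadbetter et al., 1983). By (4), $\sum_ie^{\rho X_i}\mathbf 1[X_i\le M]$ has bounded expectation for each $M$. Since $X_1$ is tight, part 2 follows. Finally, $e^{x^2/2}\overline\Phi(x)$ is decreasing, so $m\overline\Phi(b-y/b)\ge e^{y-y^2/(2b^2)}\ge e^{y/2}$. ∎

Every iterate of (2) or (3) has the form $\theta=\theta_0+\lambda\sum_i\alpha_iz_i$ with $\alpha_i\ge0$. Define

$$q_0=\langle\theta_0,\mu\rangle/\lambda-b^2,\qquad q=q_0+\gamma^2\sum_i\alpha_i,\qquad r_i=q+\alpha_i-X_i.$$

Since $\mathbb E\langle\theta_0,\mu\rangle^2=\sigma^2\gamma^2$, we have $q_0=-b^2+O_P(b)$. The next lemma shows that $r_i$ tracks the $i$-th margin and that $q$ determines the error.

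**Lemma 2.** There is a deterministic $\zeta\to0$ such that the following holds w.h.p. We have $q_0\ge-2b^2$ and $\max_i\|z_i\|\le2$, and for every $\alpha\ge0$ with $q\le b^2$,

$$\max_i|\langle\theta,z_i\rangle/\lambda-r_i|\le\zeta.\tag{5}$$

Moreover, uniformly over $\alpha\ge0$ with $|q|\le\sqrt b$,

$$mL(\theta)=(1+o(1))e^{-q}.\tag{6}$$

*Proof.* Gaussian and chi-square tail bounds, with a union bound over pairs, give w.h.p.

$$|\langle z_i,z_j\rangle-\gamma^2-\mathbf 1[i=j]|\le\xi,\qquad|\langle z_i,\mu\rangle-\gamma^2|\le\xi\tag{7}$$

for all $i,j$, where $\xi=C\sqrt{\log m/d}$. By (A), $\xi b^2\to0$.

Let $A=\sum_i\alpha_i\le3ab^2$. As $\langle\theta_0,z_i\rangle/\lambda=q_0-X_i$, the left side of (5) is at most $\xi A\to0$. Also,

$$\langle\theta,\mu\rangle/\lambda=b^2+q+O(\xi A),\qquad\|\theta\|=\sigma\sqrt d\,\big(1+O(A/(b\sqrt d))\big).$$

Thus $bQ(\theta)=b^2+q+O(b^3/\sqrt d)=b^2+q+o(1)$. Mills' ratio gives $\overline\Phi(b+s)/\overline\Phi(b)\sim e^{-bs}$ when $s\to0$, which proves (6). ∎

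Appendices B and C work on this event, intersected with $|X_1|\le\sqrt b/2$ and $q_0\le-b^2/2$.

## B Proof of Theorem 1

**Theorem 4.** Assume (A), $0<\eta\le1$ and $\eta/\lambda\to0$. Run (2) and put $Z_t=mL(\theta_t)$. Then $\tau<\infty$ w.h.p., and:

- **(a)** $Z_\tau=O_P(1)$, and $Z_\tau\ge E_m$ w.h.p. for random variables $E_m\Rightarrow\mathrm{Gamma}(1)$.
- **(b)** If $\lambda\to\infty$, then $Z_\tau\Rightarrow\mathrm{Gamma}(a+1)$. In this case, for any deterministic $T$ with $\log(1+\eta T/m)=o(\lambda)$,
$$\max_{\tau\le t\le\tau+T}|Z_t/Z_\tau-1|=o_P(1).$$
- **(c)** $Z_\tau\Rightarrow\mathrm{Gamma}(1)$ if and only if $\limsup\lambda\le1$.

**Brief overview.** For large $\lambda$, each $\alpha_i$ grows at unit speed, in a suitable clock $u$, until example $i$ is fitted. This happens when $w=q+u$ reaches $X_i$. Hence $dw/du\approx1+\gamma^2N(w)$, and training ends with

$$q\approx X_1-\int_{-\infty}^{X_1}\frac{dw}{1+\gamma^2N(w)},$$

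evaluated on the limiting Poisson process. We justify this formula and then compute its law.

### B.1 The Dynamics

Put $h=\eta/(m\lambda)$, $u_t=ht$ and $w_t=q_t+u_t$. Within an epoch, each $\langle\theta,z_i\rangle$ changes by at most $4\eta$. Increase $\zeta$ by $4\eta/\lambda$, so that still $\zeta\to0$. Then

$$\alpha_i(t+1)=\alpha_i(t)+h\psi_i(t),\qquad\psi_i(t)=\psi\big(\lambda(r_i(t)+e_i(t))\big),$$

where $|e_i(t)|\le\zeta$ whenever $q_t\le b^2$. With $K_t=\sum_i\psi_i(t)$,

$$q_{t+1}-q_t=\gamma^2hK_t,\qquad w_{t+1}-w_t=h(1+\gamma^2K_t).\tag{8}$$

Each of $q_t,w_t,r_i(t)$ is nondecreasing, with increments at most $\zeta$. Since $\alpha_i(t)\le u_t$,

$$q_t-X_i\le r_i(t)\le w_t-X_i.\tag{9}$$

For fixed $M\ge2$, let $t_0$ be the first time that $w_t\ge-M$.

**Lemma 3.** The clock $u_{t_0}$ is bounded by a random variable of expectation at most $4a(e^{1-M/2}+b^2/m)$.

*Proof.* For $t<t_0$, (9) gives $K_t\ge N(w_t+1)/2$. By (8) and the monotonicity of $N$,

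$$u_{t_0}\le2a\int_{-2b^2}^{2-M}\frac{dw}{1+N(w)}.$$

A binomial variable $N$ satisfies $\mathbb E[1/(1+N)]\le1/\mathbb EN$. Apply Lemma 1(3) on $[-b^2,2-M]$, and use $\mathbb EN(w)\ge m/2$ on $[-2b^2,-b^2]$. ∎

### B.2 Bounds at Every Scale

By (5) and (9), an iterate with $X_1+\zeta<q_t\le b^2$ interpolates. Hence $q_t\le X_1+\zeta$ for all $t<\tau$.

At each such time some example has $\langle\theta_t,z_i\rangle\le0$. Its margin when visited is at most $4\eta$, so $K_t\ge\psi(4)$. By (8), $\tau$ is finite and

$$u_\tau\le u_{t_0}+\frac{a\,(|X_1|+1+M+u_{t_0})}{\psi(4)}=O_P(1).$$

At time $\tau$ we have $r_1\ge-\zeta$. Therefore

$$X_1-u_\tau-\zeta\le q_\tau\le X_1+2\zeta.\tag{10}$$

Since $e^{-X_1}\Rightarrow\Gamma_1$, part (a) follows from (6).

### B.3 Large Initialization

Let $\lambda\to\infty$. Fix $M$ and restrict to the event $X_1>1-M$, whose limiting probability tends to one as $M\to\infty$. Let $t_1$ be the first time that $w_t\ge X_1-\zeta$. Let $t_2$ be the smaller of $\tau+T$ and the first time that $q_t>b^2$. By (10), $t_0\le t_1\le\tau\le t_2$.

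Set

$$\varepsilon=\zeta+\frac{\log(1+hT)+\sqrt\lambda}{\lambda},\qquad\delta=e^{-\lambda\varepsilon}.$$

Then $\varepsilon\to0$ and $(1+hT)\delta\le e^{-\sqrt\lambda}=o(\varepsilon)$. Since $u_{t_2}\le u_\tau+hT$, we have $\delta u_{t_2}\le\varepsilon$ w.h.p.

**Lemma 4.** $\displaystyle D:=\sum_{t=t_0}^{t_2-1}h\sum_i\big|\psi_i(t)-\mathbf 1[X_i>w_t]\big|=o_P(1)$.

*Proof.* Put $M'=M+u_{t_0}=O_P(1)$, so that $q_t\ge-M'$ for $t\ge t_0$.

First consider the examples with $X_i<-M'-2$. Their indicators vanish. With $s_i=-M'-1-X_i\ge1$, (9) gives

$$\psi_i(t)\le e^{-\lambda s_i}\le e^{2-\lambda}e^{-2s_i}.$$

Their total contribution is at most $u_{t_2}e^{2-\lambda}e^{2M'+2}\sum_ie^{2X_i}$. This is $o_P(1)$ by Lemma 1(2), because $e^{-\lambda}\le\delta$.

There are $O_P(1)$ remaining examples. For each of them, divide the times into two groups.

*Times with $r_i(t)\le-2\varepsilon$.* At this and all earlier times, $\psi_i\ge1-\delta$. Thus $u_t-\alpha_i(t)\le\delta u_t\le\varepsilon$, and

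$$w_t-X_i=r_i(t)+u_t-\alpha_i(t)<0.$$

The indicator equals one, so these times contribute at most $\delta u_{t_2}\le\varepsilon$.

*Times with $r_i(t)>-2\varepsilon$.* The increments of $\alpha_i$ are at most those of $r_i$. So the sum of $h\psi_i(t)$ over times with $-2\varepsilon<r_i(t)\le2\varepsilon$ is at most $4\varepsilon+h$. Afterwards $\psi_i\le\delta$, which adds at most $\varepsilon$. By (9), the indicator can equal one only while $w_t\in(X_i-2\varepsilon,X_i)$. As $w_t$ increases by at least $h$ per epoch, this adds at most $2\varepsilon+h$.

Each remaining example therefore contributes at most $8\varepsilon+2h\to0$. ∎

**The value of $q$.** By (8),

$$\left|h-\frac{w_{t+1}-w_t}{1+\gamma^2N(w_t)}\right|\le h\,|K_t-N(w_t)|.$$

Sum over $t_0\le t<t_1$. The fractions form a Riemann sum, of mesh at most $\zeta$, for a monotone function with values in $[0,1]$. Hence

$$u_{t_1}-u_{t_0}=\int_{-M}^{X_1}\frac{dw}{1+\gamma^2N(w)}+O(D+\zeta).$$

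Since $w_{t_1}=X_1+O(\zeta)$,

$$q_{t_1}=X_1-\int_{-M}^{X_1}\frac{dw}{1+\gamma^2N(w)}-u_{t_0}+o_P(1).\tag{11}$$

After $t_1$, the count $N(w_t)$ is nonzero for at most $\zeta+h$ units of clock time. Therefore

$$0\le q_{t_2}-q_{t_1}\le D+(\zeta+h)N(-M)=o_P(1).$$

In particular $q_{t_2}<b^2$, so $t_2=\tau+T$ w.h.p. With (6), this proves the persistence statement in (b), and it shows that (11) also holds for $q_\tau$.

**The limit law.** In (11), let $m\to\infty$ and then $M\to\infty$. Lemma 3 removes $u_{t_0}$, and Lemma 1(1) gives $q_\tau\Rightarrow\lim_nq^{(n)}$, where

$$q^{(n)}=-\log\Gamma_1-\sum_{k=1}^{n-1}\frac a{a+k}\log\frac{\Gamma_{k+1}}{\Gamma_k}.$$

This limit is monotone, and the next computation shows that it is finite.

The variables $U_k=(\Gamma_k/\Gamma_{k+1})^k$ are independent and uniform on $[0,1]$, by the classical representation of order statistics (Rényi, 1953). Telescoping gives

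$$e^{-q^{(n)}}=\Gamma_n\prod_{k=1}^{n-1}U_k^{1/(a+k)}.$$

The $k$-th factor has law $\mathrm{Beta}(a+k,1)$. A product of independent $\mathrm{Beta}(c,j)$ and $\mathrm{Beta}(c+j,1)$ variables is $\mathrm{Beta}(c,j+1)$. So the product above is $\mathrm{Beta}(a+1,n-1)$.

Finally, $\Gamma_n/n\to1$ and $n\,\mathrm{Beta}(a+1,n-1)\Rightarrow\mathrm{Gamma}(a+1)$. With (6), this proves (b).

### B.4 The Threshold

**Sufficiency.** Suppose $\limsup\lambda\le1$. Let $t'$ be the first time that $w_t>X_1+2$. For $t<t'$, (9) gives

$$K_t\ge K_*:=\tfrac12\sum_je^{-\max(\lambda,1)(X_1+3-X_j)}.$$

The first $n$ terms converge in law to $\frac12e^{-3}\sum_{j\le n}\Gamma_1/\Gamma_j$, which diverges almost surely as $n\to\infty$. Thus $K_*\to\infty$ in probability. By (8),

$$u_{t'}\le u_{t_0}+a(|X_1|+M+3)/K_*.$$

As $M$ is arbitrary, Lemma 3 gives $u_{t'}=o_P(1)$. Hence $q_{t'}>X_1+1$ and $\tau\le t'$ w.h.p. Now (10) yields $q_\tau=X_1+o_P(1)$, so $Z_\tau\Rightarrow\Gamma_1$.

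**Necessity.** Otherwise, pass to a subsequence with $\lambda\to\lambda_*>1$. Part (b) handles $\lambda_*=\infty$, so assume $\lambda_*<\infty$ and fix $\rho\in(1,\lambda_*)$.

Some example $i$ is not fitted at time $\tau-1$. It has $r_i(t)\le\zeta$ for all $t<\tau$, and hence $\psi_i(t)\ge\psi(2\lambda\zeta)\ge1/3$. Since $r_i(\tau)\le2\zeta$,

$$X_1-q_\tau\ge\alpha_i(\tau)-2\zeta\ge u_\tau/3-2\zeta.$$

Whenever $t<\tau$ and $q_t\ge X_1-1$, (9) gives

$$K_t\le V:=\sum_je^{\rho(X_j-X_1+2)}.$$

Here $V\ge1$, and $V=O_P(1)$ by Lemma 1(2). Either $q_\tau\le X_1-1/2$, or $q$ travels a distance of at least $1/3$ at speed at most $V$, so that $u_\tau\ge1/(3V)$. In both cases $X_1-q_\tau\ge1/(9V)-2\zeta$. Thus

$$Z_\tau\ge(1-o(1))\,e^{-X_1}e^{1/(9V)}.$$

Tightness of $X_1$ and $V$ now gives $\limsup\mathbb Ee^{-Z_\tau}<\mathbb Ee^{-\Gamma_1}$. This excludes the $\mathrm{Gamma}(1)$ limit and completes the proof of Theorem 4. ∎

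## C Proof of Theorem 2

**Theorem 5.** Assume (A) and $\lambda\to\lambda_*\in(1,\infty]$. For the flow (3), $\tau<\infty$ w.h.p., and in probability

$$\frac{\gamma^2m}{2\log m}L(\theta_\tau)\longrightarrow\frac{\sin(\pi/\lambda_*)}{\pi/\lambda_*}.$$

The right side is read as $1$ when $\lambda_*=\infty$.

*Proof.* By continuity and (5), $q\le X_1+\zeta$ up to time $\tau$. In the clock $u=t/(m\lambda)$, the flow therefore satisfies

$$\frac d{du}e^{\lambda\alpha_i}=\lambda e^{\lambda(X_i-q-e_i)},\qquad|e_i|\le\zeta.$$

Define $y=y(u)$ by $e^{-\lambda y}=\lambda\int_0^ue^{-\lambda q(s)}ds$, and let $f_\lambda(x)=\lambda^{-1}\log(1+e^{\lambda x})$. Integration gives

$$f_\lambda(X_i-y-\zeta)\le\alpha_i\le f_\lambda(X_i-y+\zeta).\tag{12}$$

For the decreasing function $W(y)=\sum_if_\lambda(X_i-y)$, it follows that

$$\gamma^2W(y+\zeta)\le q-q_0\le\gamma^2W(y-\zeta).\tag{13}$$

**Concentration of $W$.** Integration by parts and the substitution $s=e^{-x}$ give

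$$c:=\int_{\mathbb R}f_{\lambda_*}(x)e^{-x}dx=\int_0^\infty\frac{ds}{1+s^{\lambda_*}}=\frac{\pi/\lambda_*}{\sin(\pi/\lambda_*)}.$$

For $\lambda_*=\infty$, take $f_\infty(x)=\max(x,0)$ and $c=1$. Define $y_*$ by $\gamma^2ce^{-y_*}=b^2$, so that $y_*=-2\log b+O(1)$.

Fix $\rho\in(1,\lambda_*)$. Eventually $f_\lambda\le f_\rho$, and both $f_\rho e^{-x}$ and $f_\rho^2e^{-x}$ are integrable. For fixed $s$, (4) and dominated convergence give $\mathbb EW(y_*+s)\sim ce^{-y_*-s}$, and the variance is $O(e^{-y_*})$. Hence

$$\gamma^2W(y_*+s)=(e^{-s}+o_P(1))b^2.\tag{14}$$

**The stopping point.** Fix $s>0$, and recall that $q_0=-(1+o_P(1))b^2$.

While $y\ge y_*+2s$, (13) and (14) give $q\le-(1-e^{-s}-o_P(1))b^2$, and (12) gives $\alpha_1=O_P(\log b)$. The first example then has a negative margin.

If $y\le y_*-2s$ at some time up to $\tau$, the same equations give $q\ge(e^s-1-o_P(1))b^2$. This contradicts $q\le X_1+\zeta$.

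If $\tau$ were infinite, the upper bound on $q$ would force $y\to-\infty$. So w.h.p. $\tau$ is finite, and at that time $y=y_*+o_P(1)$.

At time $\tau$ the smallest margin is zero, so $|\min_ir_i|\le\zeta$. Since $f_\lambda(x)\ge x$, (12) gives $r_i\ge q-y-\zeta$ for all $i$. Since $X_1-y\to\infty$, it also gives $r_1\le q-y+o_P(1)$. Therefore $q_\tau=y_*+o_P(1)$. By (6),

$$mL(\theta_\tau)=(1+o_P(1))\frac{b^2}{\gamma^2c}.\qquad∎$$

## D Proof of Theorem 3

**Theorem 6.** Let $\gamma\le1$ depend on $m$, and suppose that $\gamma^2m$, $\gamma^2d/\log m$ and $\Lambda:=\gamma R$ tend to infinity. Run full-batch logistic GD from $\theta_0\sim P$ with $0<\eta\le1$. If $T$ is deterministic and $\log(1+\eta\gamma^2T)/\Lambda\to\kappa\in[0,\infty)$, then in probability

$$\frac{-\log L(\theta_T)}{\gamma^2d}\longrightarrow\frac{\kappa^2}{2(1+\kappa^2)}.$$

*Proof.* Put $\nu=\mu/\gamma$, $\bar z=m^{-1}\sum_iz_i$ and $v_y=\theta_0+yR\nu$. We show that $\|\theta_T-v_\kappa\|=o_P(R)$.

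Gaussian tail bounds and the assumptions give, w.h.p.,

$$\max_i\|z_i\|\le2,\qquad\min_i\langle\mu,z_i\rangle\ge(1-o(1))\gamma^2,\qquad\|\bar z-\mu\|=o(\gamma),$$

$$|\langle\theta_0,\nu\rangle|=o(R),\qquad\max_i|\langle\theta_0,z_i\rangle|=O\big(R\sqrt{\log m/d}\big)=o(\Lambda).$$

Thus there is a deterministic $\omega\downarrow0$ with $F(v_y)\le e^{-(y-\omega)\Lambda}$ for $0\le y\le\kappa+1$.

The function $F$ is convex and $1$-smooth. For $s\le t$ and any $v$, the standard descent inequality (Bubeck, 2015; see also the proof of Lemma 3 in the source paper) gives

$$\|\theta_t-v\|^2+2\eta(t-s)F(\theta_t)\le\|\theta_s-v\|^2+2\eta(t-s)F(v).\tag{15}$$

Say that a sequence of times $t$ has *level* $y\le\kappa$ if $\log(1+\eta\gamma^2t)/\Lambda\to y$. For such times, apply (15) to $v=v_{y'}$ with $y'=\log(1+\eta\gamma^2t)/\Lambda+\omega$. Then $y'\to y$, and the last term is at most $2/\gamma^2=o(R^2)$.

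Taking $s=0$ gives $\|\theta_t-v_y\|\le(y+o(1))R$. This settles the case $\kappa=0$. For $y>0$ it also gives

$$F(\theta_t)=O(R^2/(\eta t))=e^{-(y-o(1))\Lambda}.$$

By Jensen's inequality, $F(\theta_t)\ge\log(1+e^{-\langle\theta_t,\bar z\rangle})$. Hence $\langle\theta_t,\bar z\rangle\ge(y-o(1))\Lambda$. As $\|\theta_t\|=O(R)$ and $\|\bar z-\mu\|=o(\gamma)$,

$$\langle\theta_t-v_y,\nu\rangle\ge-o(R).\tag{16}$$

For $\kappa>0$, fix $n$ and choose times $0=T_0<\dots<T_n=T$ of levels $y_j=j\kappa/n$. Let $D_j=\|\theta_{T_j}-v_{y_j}\|$. By (15) and (16),

$$\begin{aligned}
D_{j+1}^2&\le\|\theta_{T_j}-v_{y_{j+1}}\|^2+o(R^2)\\
&=D_j^2-\frac{2\kappa R}n\langle\theta_{T_j}-v_{y_j},\nu\rangle+\frac{\kappa^2R^2}{n^2}+o(R^2)\\
&\le D_j^2+\frac{\kappa^2R^2}{n^2}+o(R^2).
\end{aligned}$$

Since $D_0=0$, we obtain $D_n^2\le\kappa^2R^2/n+o(R^2)$. As $n$ is arbitrary, $\theta_T=\theta_0+\kappa R\nu+o_P(R)$. Consequently

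$$Q(\theta_T)=\gamma\sqrt d\left(\frac\kappa{\sqrt{1+\kappa^2}}+o_P(1)\right).$$

The theorem follows from $-\log\overline\Phi(s)\sim s^2/2$ as $s\to\infty$, using monotonicity of $\overline\Phi$ when $\kappa=0$. ∎

## E Limit Law for G&C

We prove Proposition 1. Fix any sequence of samples satisfying (7). The direction of $\widehat\theta_{\rm GC}$ is that of $H\sim\mathcal N(0,I_d)$ conditioned on interpolation.

Let $g=\langle H,\mu\rangle$, let $z_i^\perp$ be the part of $z_i$ orthogonal to $\mu$, and put $Y_i=-\langle H,z_i^\perp\rangle/\|z_i^\perp\|$. Before conditioning, the $Y_i$ are standard normals independent of $g$. Interpolation means that

$$Y_i<c_ig\quad\text{for all }i,\qquad c_i=\frac{\langle z_i,\mu\rangle}{\gamma^2\|z_i^\perp\|}.$$

By (7), there is $\xi'=O(\xi)$ bounding every $|c_i-1|$ and the absolute correlation of every pair of distinct $Y_i$.

Slepian's inequality (Slepian, 1962) states that, between centered Gaussian vectors with equal variances, the one with entrywise larger covariances has the stochastically smaller maximum. Let $G_*$ be the maximum of $m$ independent standard normals, and let $Z$ be a further independent standard normal. In stochastic order,

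$$\max_iY_i\succeq\sqrt{1-\xi'}\,G_*+\sqrt{\xi'}Z,\qquad\max_iY_i+\sqrt{\xi'}Z\preceq\sqrt{1+\xi'}\,G_*.\tag{17}$$

Since $\xi'b^2\to0$, the variable $J=b(\max_iY_i-b)$ converges in law to $-\log\Gamma_1$.

We also need $\mathbb Ee^{-sJ}=O(1)$ for fixed $s>0$. By (17), it suffices to check this for $X=b(G_*-b)$. Lemma 1(3) gives $\Pr(X<-y)\le\exp(-e^{y/2})$ for $0\le y\le b^2$. The event $X<-b^2$ requires all $m$ normals to be negative, and it contributes at most $2^{1-m}e^{(s+s^2/2)b^2}\to0$.

Let $p(x)$ be the probability of interpolation given $g=b+x/b$. It lies between the two values $\Pr\big(J<x\pm\xi'(b^2+|x|)\big)$. Thus $p(x)\to\exp(-e^{-x})$. For $x\le0$ and large $m$, Markov's inequality with $s=4a$ gives

$$p(x)\le\Pr(J<x/2+1)=O(e^{2ax}).$$

Conditioned on interpolation, $x=b(g-b)$ has density proportional to $e^{-ax-ax^2/(2b^2)}p(x)$. By dominated convergence, its limiting density is proportional to $e^{-ax}\exp(-e^{-x})$. Equivalently, $e^{-x}\Rightarrow\mathrm{Gamma}(a)$.

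The same calculation shows that interpolation has probability at least $e^{-O(b^2)}$. Gaussian concentration of the norm therefore gives $\|H\|=\sqrt d+O(b)$ w.h.p., even after conditioning. By (A), $bQ(H)=b^2+x+o_P(1)$. Hence $mL(\widehat\theta_{\rm GC})=(1+o_P(1))e^{-x}\Rightarrow\mathrm{Gamma}(a)$. ∎
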